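\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\rd{{\rm d}}
\def\bd{\overleftarrow{\rm d}}
\def\sgn{{\rm sgn}}
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\title{On Exactly Distribution Free Goodness-of-Fit Tests for Diffusions with Trend Linear in the Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the hypothesis that the trend of a nondegenerate diffusion belongs to a family which is linear in a finite-dimensional parameter. The coefficients are real analytic and the lifetime is infinite. The dimension is arbitrary and ergodicity is not required. By reversing the time of the sufficient statistic we construct a nonanticipative transformation of the observations which is exactly a Wiener process for every value of the parameter. It yields tests with the same null law for all these models and all observation times. For scalar ergodic diffusions, under the usual growth and recurrence conditions, we show that it differs from a linear transformation of Khmaladze type by a drift of finite energy, and we find the local power. If the parameter is also scalar, we construct a possibly randomized process which is exactly a Brownian bridge and is asymptotically equivalent to the score-function process of Kutoyants.
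\end{abstract}

\noindent MSC Classification: 62M02, 62G10, 60J60.

\bigskip
\noindent {\sl Key words}: \textsl{goodness-of-fit tests, similar tests, innovation process, time reversal, score-function process, ancillary statistic.}

\section{Introduction}

We study goodness-of-fit (GoF) tests for a diffusion process observed on $[0,T]$, when the null hypothesis contains an unknown parameter $\vartheta$. We look for statistics whose null law depends on neither the model, nor $\vartheta$, nor $T$.

Consider first the classical situation. For i.i.d.\ observations, estimating $\vartheta$ makes the limit of the empirical process depend on the model (Darling \cite{Dar}). Khmaladze \cite{Kh81} found a linear map of this limit into a Wiener process, and so obtained asymptotically distribution free (ADF) tests. Such a map is exact in the linear Gaussian model. If $\rd Y_t=h(t)\vartheta\,\rd t+\rd W_t$ with nonrandom $h$, and $\hat\vartheta_t$ is the maximum likelihood estimator (MLE) at time $t$, then
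\begin{equation}\label{rec}
B_t=Y_t-\int_0^t h(s)\hat\vartheta_s\,\rd s
\end{equation}
is a Wiener process for all $\vartheta$ (see \cite{BDE}, \cite{JY}).

When the regressor is a function of the observed process, the information becomes random and this argument fails. Limit theorems replace it. For an ergodic diffusion with a scalar parameter, Kutoyants \cite{Kut14} accumulates the score over the instants at which $X_t<x$. He shows that this {\it score-function process} converges, after a change of time, to a Brownian bridge. His argument needs the normalized information to have a nonrandom limit. That already fails for $\rd X_t=\vartheta X_t\,\rd t+\rd W_t$ near $\vartheta=0$, where the laws of the usual statistics depend on $\vartheta T$, which cannot be estimated consistently.

We show that no passage to the limit is needed when the trend is linear in $\vartheta\in\RR^d$. We assume that the coefficients are analytic, that the diffusion matrix is known and invertible, and that the lifetime is infinite. Let $Z_t$ consist of the current state, the score and the observed information. It is a Markov process, and the likelihood is a function of it. Therefore its evolution {\it backward} in time does not involve $\vartheta$, and the noise driving this evolution can be computed from the data. The results are the following.

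\begin{enumerate}
\item In any dimension and without ergodicity, this noise is a nonanticipative functional of the data and is a Wiener process for all $\vartheta$. Together with $Z_T$ it determines the data (Theorem \ref{T1}). Ordering its increments by the state gives a Cram\'er--von Mises test of exact size with a universal threshold (Proposition \ref{P1}).
\item For scalar ergodic diffusions satisfying condition ${\cal R}$ below, it differs from a linear transformation of the type \eqref{rec} by a drift which is square integrable on $[1,\infty)$ (Theorem \ref{T2}). The test has power against the $T^{-1/2}$-alternatives outside an explicit finite-dimensional space (Theorem \ref{T3}).
\item If in addition $d=1$, exactness costs no local power. There is a process which is a Brownian bridge for all $\vartheta$ and $T$ and is asymptotically equivalent to the score-function process (Theorem \ref{T4}). Its construction uses an exact, randomized version of the approximate ancillary of Efron and Hinkley \cite{EH}.
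\end{enumerate}
Section 3 gives an exact sequential test and a total variation bound for nonlinear families. We study power only in the scalar ergodic case, and we prove consistency against fixed alternatives only for the Ornstein--Uhlenbeck hypothesis. The transformation involves the density of $Z_t$, which in general has to be computed numerically.

ADF tests for diffusions were constructed in \cite{NN}, \cite{KK}, \cite{Kut14}, \cite{Kh21}. For point processes see \cite{CKL}, and for recursive residuals in dynamic models see \cite{KPA}. All these results are asymptotic. Conditioning on a sufficient statistic is the classical source of exact tests (see \cite{BJ} for recent work, and \cite{KS} for exponential families of processes). Its thresholds depend on the model and on the data. In discrete time, successive conditional distribution functions give independent uniform variables \cite{OQ}, \cite{VGS}, and Theorem \ref{T1} is a continuous-time counterpart of that construction. The reversed noise of a diffusion is due to Anderson \cite{And} and Pardoux \cite{Par}; see also \cite{HP}. Lemma \ref{L2} is a version of their theorem, proved here because our coefficients need not be globally Lipschitz. The proof of Theorem \ref{T2} is a pathwise form of the entropy arguments of F\"ollmer \cite{Fol} and Barron \cite{Bar}.

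\section{Innovation Processes}

\subsection{General Diffusion Processes}

We observe a process with values in a simply connected domain $D\subset\RR^m$,
\begin{equation}\label{sde}
\rd X_t=S(t,X_t)\,\rd t+\sigma(t,X_t)\,\rd W_t,\qquad X_0=x_0,
\end{equation}
where the $m\times m$ matrix $\sigma$ is known. Put $c=\sigma\sigma^\top$. The hypothesis is

\medskip
${\mathscr H}_0$: {\it $S=S_0+\sigma h\vartheta$ for some $\vartheta\in\Theta\subset\RR^d$, where the vector $S_0(t,x)$ and the $m\times d$ matrix $h(t,x)$ are known.}

\medskip\noindent
We use one condition.

\medskip
${\cal A}$. {\it The functions $S_0,h,\sigma$ are real analytic in a neighbourhood of $[0,\infty)\times D$, the matrix $\sigma$ is invertible, and for every $\vartheta\in\Theta$ the solution stays in $D$ for all $t$.}

\medskip
Define
$$
Y_t=\int_0^t\sigma^{-1}\left[\rd X_s-S_0\,\rd s\right],\qquad U_t=\int_0^th^\top\rd Y_s,\qquad J_t=\int_0^th^\top h\,\rd s .
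$$
By Girsanov's theorem, localized to compact subsets of $D$, the laws $\Pb_\vartheta$ of the path on $[0,t]$ are equivalent. Their mutual densities are $L_t(\vartheta)/L_t(\vartheta')$, where
$$
L_t(\vartheta)=\exp\left\{\vartheta^\top U_t-\tfrac12\vartheta^\top J_t\vartheta\right\}.
$$

We first remove the redundant entries of $(U_t,J_t)$. Each entry is the Stratonovich integral of an analytic 1-form along the path $(s,X_s)$. Let $k\le d(d+3)/2$ be the dimension of the linear span of the exterior derivatives of these forms. Choose an analytic $\RR^k$-valued form $\omega=\alpha_0\,\rd t+\sum_{i=1}^m\alpha_i\,\rd x^i$ such that the components of $\rd\omega$ are a basis of this span. Put
$$
A_t=\int_0^t\alpha_0\,\rd s+\sum_{i=1}^m\int_0^t\alpha_i\circ\rd X^i_s,\qquad Z_t=(X_t,A_t).
$$
Closed forms on $[0,\infty)\times D$ are exact. Hence $U_t$, $J_t$ and $L_t(\vartheta)$ are smooth functions of $(t,Z_t)$.

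With $z=(x,a)$, introduce the divergence free vector fields
$$
H_0=\partial_t+\alpha_0\cdot\nabla_a,\qquad H_i=\partial_{x^i}+\alpha_i\cdot\nabla_a,\quad 1\le i\le m,
$$
and write $H=(H_1,\ldots,H_m)^\top$. The Markov process $(t,Z_t)$ has the generator
$$
{\cal L}=H_0+\sum_iS^iH_i+\frac12\sum_{i,j}c_{ij}H_iH_j .
$$
Its formal adjoint is denoted by ${\cal L}^*$. In the next two lemmas $\omega$ is the form just chosen, but $S$ may be any $C^\infty$ trend for which the solution of \eqref{sde} stays in $D$.

\begin{lemma}\label{L1}
For $t>0$ the vector $Z_t$ has a density $p(t,z)$, which is $C^\infty$ in $(t,z)$ and satisfies ${\cal L}^*p=0$.
\end{lemma}
{\bf Proof.} By It\^o's formula, ${\cal L}^*$ annihilates the measure $\Pb(Z_t\in\rd z)\,\rd t$ on $t>0$. H\"ormander's theorem \cite{Hor} states that an operator $\sum V_j^2+V_0+v$ with smooth coefficients is hypoelliptic if $V_0,\ldots,V_m$ and their iterated brackets span the tangent space at every point. The operator ${\cal L}^*$ has this form, with fields obtained from $H_0,\ldots,H_m$ by a smooth invertible matrix. So it suffices to check the bracket condition for the $H_i$. With $x^0=t$,
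$$
[H_i,H_j]=(\partial_i\alpha_j-\partial_j\alpha_i)\cdot\nabla_a,\qquad [H_l,f(t,x)\cdot\nabla_a]=\partial_lf\cdot\nabla_a .
$$
Suppose that $y\in\RR^k$ is orthogonal to all the iterated brackets at some point. Then $y\cdot\rd\omega$ vanishes there to infinite order. By analyticity it vanishes identically, so $y=0$. Thus the measure has a smooth density. By weak continuity in $t$, its section is the density of $Z_t$ for every $t>0$. \qed

Fix $T$ and let ${\cal G}_t$ be generated by $Z_u$, $t\le u\le T$, with the usual augmentation. The word {\it backward} refers to this filtration, with $t$ decreasing from $T$ to $0$. The corresponding It\^o integral is written $\int g\,\bd X$. For continuous $g$ it is the limit of the sums $\sum g_{t_{i+1}}(X_{t_{i+1}}-X_{t_i})$. The MLE is ${\cal G}_T$-measurable, so it may appear in backward integrands. On the set $\{p>0\}$ define the vectors $\rho[p]$ and $\hat S$ by
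$$
\rho[p]^l=\frac1p\sum_jH_j(\sigma_{jl}\,p),\qquad \hat S^i=-S^i+\frac1p\sum_jH_j(c_{ij}\,p).
$$

\begin{lemma}\label{L2}
Almost surely $p(t,Z_t)>0$ for all $t\in(0,T]$. The process
\begin{equation}\label{back}
\int_t^T\sigma^{-1}\left[\bd X_u+\hat S\,\rd u\right]=W_T-W_t+\int_t^T\rho[p](u,Z_u)\,\rd u
\end{equation}
is a backward Wiener process. If $\psi(t,z)>0$ is smooth and $f=\psi/p$, then
\begin{equation}\label{ent}
\ln\frac{f(t,Z_t)}{f(T,Z_T)}=N_t-\frac12\langle N\rangle_t+\int_t^T\frac{{\cal L}^*\psi}{\psi}(u,Z_u)\,\rd u,
\end{equation}
where $N$ is a continuous backward local martingale with $N_T=0$ and $\langle N\rangle_t=\int_t^T|\sigma^\top H\ln f|^2\,\rd u$.
\end{lemma}
{\bf Proof.} First let $f$ be any smooth function with compact support. Since ${\cal L}^*p=0$,
$$
{\cal L}^*(pf)=p\Big(-H_0f-\sum_iS^iH_if+\frac12\sum_{i,j}c_{ij}H_iH_jf\Big)+\sum_{i,j}H_j(c_{ij}p)H_if .
$$
This vanishes where $p=0$, because $p\ge0$ forces $\nabla p=0$ there. So we may write ${\cal L}^*(pf)=p\,\hat{\cal L}f$.

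Fix $0<s<t\le T$ and $g\in C_c^\infty$. Multiply the It\^o coefficients of $Z$ by smooth cutoffs equal to one on compact sets increasing to $D\times\RR^k$. Let $v_n(u,z)$ be the expectation of $g$ at time $t$ for the modified process started at $(u,z)$. Then $v_n$ is smooth, $|v_n|\le\sup|g|$, and for large $n$ we have ${\cal L}v_n=0$ on the support of $f$. Integration by parts gives
$$
\int(pfv_n)(s,z)\,\rd z-\int(pf)(t,z)g(z)\,\rd z=\int_s^t\!\!\int v_n\,p\,\hat{\cal L}f\,\rd z\,\rd u .
$$
The lifetime is infinite, so $v_n(u,Z_u)\to\Ex[g(Z_t)|Z_u]$. By dominated convergence,
$$
\Ex\,g(Z_t)\Big[f(s,Z_s)-f(t,Z_t)-\int_s^t\hat{\cal L}f(u,Z_u)\,\rd u\Big]=0 .
$$
By the Markov property, $f(t,Z_t)-\int_t^T\hat{\cal L}f\,\rd u$ is a backward martingale.

Now take $f=\psi/p$, localized to compact subsets of $\{p>0\}$. Then $\hat{\cal L}f=f{\cal L}^*\psi/\psi$. It\^o's formula gives \eqref{ent} until the backward path first meets $\{p=0\}$. The bracket of $N$ is the quadratic variation of $\ln f(t,Z_t)$, which is as stated. The process $N-\frac12\langle N\rangle$ is a.s.\ bounded above, since its exponential is a positive local martingale. Taking $\psi=1$, we see that $1/p(t,Z_t)$ cannot tend to infinity at a positive time. Hence $\{p=0\}$ is never met.

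Finally take the coordinates of $x$ for $f$, again with localization. We find that $X_T-X_t+\int_t^T\hat S\,\rd u$ is a backward local martingale with bracket $\int_t^Tc\,\rd u$. By L\'evy's theorem the left side of \eqref{back} is a backward Wiener process. A backward integral equals the forward integral plus the covariation. So the $l$-th component of that side is $W_T^l-W_t^l$ plus the integral of
$$
\sum_{i,j}\Big[\partial_j(\sigma^{-1})_{li}\,c_{ij}+(\sigma^{-1})_{li}\frac{H_j(c_{ij}p)}{p}\Big]=\frac1p\sum_jH_j(\sigma_{jl}p).
$$
This proves \eqref{back}. \qed

Under ${\mathscr H}_0$ the density of $Z_t$ has the form $p_\vartheta=q\,L(\vartheta)$, where $q(t,z)$ does not depend on $\vartheta$. Put $\rho=\rho[q]$ and define the {\it innovation process}
\begin{equation}\label{B}
B_t=Y_t+\lim_{s\downarrow0}\int_s^t\rho(u,Z_u)\,\rd u .
\end{equation}
It involves only the observations up to time $t$.

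\begin{theorem}\label{T1}
Let ${\cal A}$ hold. Then for every $\vartheta\in\Theta$ the following is true under $\Pb_\vartheta$.
\begin{enumerate}
\item[(a)] The limit in \eqref{B} exists and $B$ is a standard Wiener process in its own filtration.
\item[(b)] For every $T$, the process $B_T-B_t$ is a backward Wiener process. In particular, $(B_t,t\le T)$ is independent of $Z_T$.
\item[(c)] The path $(X_t,t\le T)$ is a function of $Z_T$ and $(B_t,t\le T)$, and this function does not depend on $\vartheta$.
\end{enumerate}
Moreover, $B$ is the only process of the form \eqref{B} which has property (b).
\end{theorem}
{\bf Proof.} Regard $U$ and $J$ as functions of $(t,z)$. Applying $H_i$ to them returns the coefficients of $\rd x^i$ in their 1-forms. So $H_iJ=0$ for $i\ge1$, and $H_iU$ is the $i$-th column of $h^\top\sigma^{-1}$. Hence $\sigma^\top H\ln L(\vartheta)=h\vartheta$, and
$$
\rho[p_\vartheta]=\rho+h\vartheta,\qquad \hat S^i=-S_0^i+\frac1q\sum_jH_j(c_{ij}q).
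$$
As $\rd Y_t=\rd W_t+h\vartheta\,\rd t$, the right side of \eqref{back} equals $Y_T-Y_t+\int_t^T\rho\,\rd u$. Being a Wiener process in $T-t$, it has a limit as $t\downarrow0$. This gives (a) and (b).

By \eqref{back}, the process $Z$ solves the backward equation
$$
\bd X_t=\sigma\,\bd B_t-\hat S\,\rd t,\qquad \rd A_t=\alpha_0\,\rd t+\sum_i\alpha_i\circ\rd X_t^i,
$$
started from $Z_T$. The coefficients are free of $\vartheta$. They are smooth on the open set $\{q>0\}$, which the path does not leave. The solution is therefore unique and strong, which is (c). Finally, the difference of two processes of the form \eqref{B} with property (b) is a continuous backward martingale of locally finite variation, hence is constant. \qed

By uniqueness, $B$ does not depend on the choice of $\omega$. For $\rd X_t=\vartheta\,\rd t+\rd W_t$ we have $k=0$ and $\rho=-(x-x_0)/t$, so \eqref{B} reduces to \eqref{rec}.

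To detect a wrong dependence of the trend on the state, we order the increments of $B$ by the state. Let $r_t\in[0,1]$ and a unit vector $\ell_t\in\RR^m$ be any backward predictable processes. For $m=1$ we take $\ell_t=1$ and the rank
$$
r_t=\frac1{T-t}\int_t^T\1_{\{X_s\le X_t\}}\,\rd s .
$$
The ranks are not exactly uniformly distributed over time, so we correct them. Take $n=\lceil\ln(2+T)\rceil$ cells, each of capacity $T/n$. As $t$ decreases from $T$, put the instant $t$ in cell $\max(1,\lceil nr_t\rceil)$ if that cell is not full. Otherwise put it in the first cell which is not full. The rule changes at most $n$ times, so it is well defined. If $t$ is put in cell $j$, and the time already placed there has length $y$, set $\kappa_t=(j-1)/n+y/T$.

The process $\kappa$ is backward predictable, and every one of its paths maps $\rd t/T$ to the uniform law on $[0,1]$. For $\phi\in L^2[0,1]$ put
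$$
w_T[\phi]=-\frac1{\sqrt T}\int_0^T\phi(\kappa_t)\,\ell_t^\top\bd B_t .
$$
Let $w_T(\tau)$ be the continuous version of $w_T[\1_{[0,\tau]}]$, and let $\Delta_T=\int_0^1w_T(\tau)^2\,\rd\tau$. Define $c_\alpha$ by $\Pb(\int_0^1w(\tau)^2\rd\tau>c_\alpha)=\alpha$, where $w$ is a Wiener process.

\begin{proposition}\label{P1}
Let ${\cal A}$ hold. For all $\vartheta\in\Theta$ and $T>0$, $w_T$ is a Wiener process independent of $Z_T$. The test $\1_{\{\Delta_T>c_\alpha\}}$ rejects with probability exactly $\alpha$.
\end{proposition}
{\bf Proof.} The variable $w_T[\phi]$ is the final value of a backward martingale $N$ whose final bracket is the constant $\|\phi\|^2$. So the local martingale $\exp\{iN+\frac12\langle N\rangle\}$ is bounded, and $\Ex_\vartheta[\exp\{iw_T[\phi]\}|Z_T]=\exp\{-\frac12\|\phi\|^2\}$. The claim follows by linearity in $\phi$. \qed

{\bf Example.} Let $\rd X_t=\vartheta X_t\,\rd t+\rd W_t$ with $\vartheta\in\RR$. Here $U_t=(X_t^2-x_0^2-t)/2$, so $k=1$ and $A_t=\int_0^tX_s^2\,\rd s$. By Mehler's formula, $\int e^{-sa}q(t,x,a)\,\rd a$ is a constant multiple of
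$$
Q=\Big(\frac{\zeta}{\sinh\zeta t}\Big)^{1/2}\exp\Big\{-\zeta\,\frac{(x^2+x_0^2)\cosh\zeta t-2xx_0}{2\sinh\zeta t}\Big\},\qquad\zeta=\sqrt{2s}.
$$
Integrating along any vertical line in $\Re s>0$, we obtain
\begin{equation}\label{ou}
\rho(t,x,a)=\int e^{sa}Q\;\zeta\,\frac{x_0-x\cosh\zeta t}{\sinh\zeta t}\,\rd s\Big/\int e^{sa}Q\,\rd s .
\end{equation}
With this function, $X_t-x_0+\int_0^t\rho\,\rd u$ is a Wiener process whether $\vartheta$ is negative, zero or positive.

\subsection{Ergodic Diffusion Processes}

Let ${\cal P}$ be the class of Borel functions of at most polynomial growth. The next condition is of the usual kind for ergodic diffusions \cite{Kut04}.

\medskip
${\cal R}$. {\it We have $D=\RR$, the coefficients do not depend on $t$, $\sigma>0$, and $\Theta$ is open. The functions $h_1,\ldots,h_d$ are linearly independent, and $S_0,h_i,h_i',\sigma,\sigma',1/\sigma\in{\cal P}$. For every $\vartheta\in\Theta$,}
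$$
\limsup_{|x|\to\infty}\ \sgn(x)\,S(x)/\sigma(x)^2<0 .
$$

Fix $\vartheta$. Let $\pi$ and $F$ be the invariant density and distribution function, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\pi)$. The generator of $X$ is ${\cal D}g=(\sigma^2\pi g')'/(2\pi)$. The function $\sigma^2\pi$ is proportional to $\exp\{2\int_0^xS/\sigma^2\}$, so $\pi$ has all moments. The comparison theorem gives $\Pb_\vartheta(X_t>y)(1-F(x_0))\le1-F(y)$, and similarly on the left. Hence all moments of $X_t$ are bounded in $t$.

For $f\in{\cal P}$ put $\bar f=\int f\pi\,\rd x$ and
$$
e_f(x)=\frac2{\sigma(x)\pi(x)}\int_{-\infty}^x(f-\bar f)\,\pi\,\rd y,\qquad\chi_f(x)=\int_0^x\frac{e_f}{\sigma}\,\rd y .
$$
Then ${\cal D}\chi_f=f-\bar f$. For $x>0$ the integral in $e_f$ can be written as $-\int_x^\infty$. So ${\cal R}$ gives polynomial bounds on $e_f$ and $\chi_f$ which depend on $f$ only through its majorant. If $\rd K_t=K^{(1)}_t\rd t+K^{(2)}_t\rd W_t$, It\^o's formula yields
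\begin{align}
\int_s^T(f(X_t)-\bar f)K_t\,\rd t={}&\big[\chi_f(X_t)K_t\big]_s^T-\int_s^T\big(\chi_fK^{(1)}+e_fK^{(2)}\big)\rd t\nonumber\\
&-\int_s^T\big(e_fK+\chi_fK^{(2)}\big)\rd W_t .\label{av}
\end{align}

Let $\Gamma_i'=h_i/\sigma$, and let ${\cal D}_0$ be the generator with trend $S_0$. Then $U^i_t=\Gamma_i(X_t)-\Gamma_i(x_0)-\int_0^t{\cal D}_0\Gamma_i\,\rd s$. So we may take $A_t=\int_0^t\beta(X_s)\,\rd s$, where $\beta_1,\ldots,\beta_k$ is a basis, modulo constants, of the span of the functions ${\cal D}_0\Gamma_i$ and $h_ih_j$. The space
$$
{\cal E}={\rm span}\{e_{\beta_1},\ldots,e_{\beta_k}\}
$$
has dimension $k$. It contains $h_i=e_{{\cal D}\Gamma_i}$. We choose $\beta$ so that the components of $e=(e_{\beta_1},\ldots,e_{\beta_k})^\top$ are orthonormal. Let $\Pi$ be the orthogonal projection on ${\cal E}$, and put $M_t=\int_0^te(X_s)\,\rd W_s$.

\begin{theorem}\label{T2}
Let ${\cal A}$ and ${\cal R}$ hold. Then $\Pb_\vartheta$-almost surely
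\begin{equation}\label{lin}
\rd B_t=\rd W_t+\Big[\frac{(\sigma\pi)'}{\pi}(X_t)+\frac{e(X_t)^\top M_t}{t}+\delta_t\Big]\rd t,\qquad\int_1^\infty\delta_t^2\,\rd t<\infty .
\end{equation}
\end{theorem}

The first drift term turns $W$ into the reversed noise of the stationary process. The second is the linear compensator for the regressors $e$.

\medskip
{\bf Proof.} Write $\chi=(\chi_{\beta_i})$ and $\tilde a=a-t\bar\beta+\chi(x)$. Along the path, $\tilde a$ takes the value $\tilde A_t=2\chi(X_t)-\chi(x_0)-M_t$. Let $\varphi_t$ be the centered Gaussian density with covariance $t$ times the identity. We apply \eqref{ent} with
$$
\psi(t,x,a)=\pi(x)\,\varphi_t(\tilde a),\qquad f=\psi/p_\vartheta .
$$
We have $\rd B_t=\rd W_t+\rho[p_\vartheta]\,\rd t$ and
$$
\rho[p_\vartheta]=\frac{\partial_x(\sigma p_\vartheta)}{p_\vartheta}=\frac{(\sigma\pi)'}{\pi}-\frac{e^\top\tilde a}{t}-\sigma\,\partial_x\ln f .
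$$
The moments of $e(X_t)^\top(\tilde A_t+M_t)$ are bounded. So it suffices to prove that $Q_T=\int_1^T(\sigma\partial_x\ln f)^2(t,Z_t)\,\rd t$ has a finite limit.

The operator ${\cal D}$ is symmetric with respect to $\pi$, so
$$
{\cal L}^*\psi=\pi\,(-\partial_t-\beta\cdot\nabla_a+{\cal D})\,\varphi_t(\tilde a).
$$
The operator in parentheses annihilates $\tilde a$. Together with the heat equation for $\varphi$, this gives
$$
\frac{{\cal L}^*\psi}{\psi}(t,Z_t)=\frac12\sum_{i,j}\big(e_ie_j(X_t)-\1_{\{i=j\}}\big)K^{ij}_t,\qquad K_t^{ij}=\frac{\tilde A^i_t\tilde A^j_t}{t^2}-\frac{\1_{\{i=j\}}}t .
$$
In every $L^r$ norm, $K^{ij}_t=O(t^{-1})$ and both It\^o coefficients of $K^{ij}$ are $O(t^{-3/2})$. By \eqref{av}, the integral $R_T=\int_1^T{\cal L}^*\psi/\psi\,\rd t$ is bounded in $L^1$.

Now \eqref{ent} at $t=1$ reads
$$
\tfrac14Q_T=\big(N_1-\tfrac14Q_T\big)+\ln f(T,Z_T)-\ln f(1,Z_1)+R_T .
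$$
Here $\Ex_\vartheta\exp\{\frac12N_1-\frac18Q_T\}\le1$ and $\Ex_\vartheta f(T,Z_T)\le\int\psi\,\rd z=1$. So every term on the right is bounded above in probability, uniformly in $T$. Since $Q_T$ increases with $T$, its limit is a.s.\ finite. \qed

Consider the contiguous alternatives
\begin{equation}\label{alt}
S=S_0+\sigma h\vartheta+T^{-1/2}\sigma u,\qquad u\ \mbox{a bounded Borel function}.
\end{equation}

\begin{theorem}\label{T3}
Let ${\cal A}$ and ${\cal R}$ hold. For $g\in{\cal P}$, under $\Pb_\vartheta$ as $T\to\infty$,
\begin{equation}\label{exp}
w_T[g\circ F^{-1}]=\frac1{\sqrt T}\int_0^Tg(X_t)\,\rd W_t-\frac{\langle g,e\rangle^\top}{\sqrt T}\int_1^T\frac{M_t}t\,\rd t+o_P(1).
\end{equation}
Under \eqref{alt}, in $C[0,1]$,
$$
w_T(\tau)\Longrightarrow w(\tau)+\int_{-\infty}^{F^{-1}(\tau)}(u-\Pi u)\,\pi\,\rd x .
$$
The limit power of the test of Proposition \ref{P1} exceeds $\alpha$ if and only if $u\notin{\cal E}$.
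\end{theorem}
{\bf Proof.} Apply \eqref{av} with $K=1$. Uniformly in $t$ and $x$, the integral $\int_t^T(\1_{\{X_s\le x\}}-F(x))\,\rd s$ is $O(T^{1/2})$ in $L^1$. By monotonicity and a grid of about $T^{1/4}$ quantiles, its supremum norm in $x$ is $O(T^{3/4})$ in $L^1$. Hence
$$
\Ex_\vartheta\int_0^T|r_t-F(X_t)|\,\rd t=O(T^{4/5}),
$$
and $|r_t-F(X_t)|\le T^{-1/10}$ outside a set of length $O_P(T^{9/10})$. The time in $[T/n,T]$ whose rank points to a given cell therefore has length $T/n-T/n^2+O_P(T^{9/10})$, uniformly over the cells. With probability tending to one, no cell fills during $[T/n,T]$, and there $|\kappa_t-r_t|\le1/n$. Thus
\begin{equation}\label{kap}
\frac1T\int_0^T|\kappa_t-F(X_t)|\,\rd t\longrightarrow0\quad\mbox{in probability}.
\end{equation}

Let $g\in C_c^\infty$. By \eqref{kap}, the left side of \eqref{exp} is $-T^{-1/2}\int_1^Tg(X_t)\,\bd B_t+o_P(1)$. By \eqref{lin},
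$$
\int_1^Tg\,\bd B_t=\int_1^Tg\,\rd W_t+\int_1^T\frac{(g\sigma\pi)'}{\pi}\,\rd t+\int_1^Tg\Big(\frac{e^\top M_t}t+\delta_t\Big)\rd t .
$$
If $\Gamma'=g/\sigma$, then $(g\sigma\pi)'/\pi=2{\cal D}\Gamma$. So the second term is $-2\int_1^Tg\,\rd W_t+O(1)$. By \eqref{av} with $K_t=M_t/t$, replacing $ge$ by $\langle g,e\rangle$ in the third term costs $O_P(\ln T)$. Also $\int_1^T|\delta_t|\,\rd t=o(\sqrt T)$, because $\delta\in L^2[1,\infty)$. This proves \eqref{exp} for such $g$. It extends to ${\cal P}$ by approximation in $L^2(\pi)$, using Proposition \ref{P1} on the left and the ergodic theorem on the right.

The log-likelihood ratio of \eqref{alt} is $T^{-1/2}\int_0^Tu\,\rd W_t-\frac12\langle u,u\rangle+o_P(1)$. By the martingale functional central limit theorem it is asymptotically jointly normal with the variables \eqref{exp}. (The part of the last integral in \eqref{exp} over $[1,\varepsilon T]$ is $O(\sqrt{\varepsilon T})$ in $L^1$.) The limit covariance is
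$$
\langle g,u\rangle-\langle g,e\rangle^\top\langle e,u\rangle=\langle g,u-\Pi u\rangle .
$$
Le Cam's third lemma gives the finite-dimensional limits. Tightness follows from contiguity, since the null law of $w_T$ is fixed. The limit of $\Delta_T$ is a weighted sum of independent noncentral $\chi^2$ variables, all of which are central if and only if $u=\Pi u$. \qed

The directions $h_1,\ldots,h_d$ do not lead out of ${\mathscr H}_0$. If $k=d$, they span ${\cal E}$ and no other direction is missed. This is the case for the trends $\vartheta x$ and $\vartheta_1+\vartheta_2x$ with constant $\sigma$. In general $k-d\le d(d+1)/2$ further directions are missed, because $B$ is independent of the observed information.

\medskip
{\bf Example.} We return to the hypothesis $\rd X_t=\vartheta X_t\,\rd t+\rd W_t$, $\vartheta\in\RR$.

\begin{proposition}\label{P2}
Suppose that the true trend $S_*\in C^\infty\cap{\cal P}$ satisfies $\limsup_{|x|\to\infty}\sgn(x)S_*(x)<0$ and is not of the form $\vartheta x$. Then $\Delta_T\to\infty$ in probability.
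\end{proposition}
{\bf Proof.} Put $\zeta_0=(t+x^2+x_0^2)/(2a)$ and use the line $\Re s=\zeta_0^2/2$ in \eqref{ou}. On it $\Re\zeta\ge\max(\zeta_0,|\zeta|/\sqrt2)$. Let $t\to\infty$ with $x^2\le t$ and $a/t$ in a compact subset of $(0,\infty)$. Uniformly on the line,
$$
e^{sa}Q=\sqrt{2\zeta}\,\exp\big\{a[(\zeta-\zeta_0)^2-\zeta_0^2]/2\big\}(1+o(1)),
$$
and $\Re(\zeta-\zeta_0)^2=2\zeta_0(\zeta_0-\Re\zeta)$. The saddle point method gives $\rho=-\zeta_0x+o(1+|x|)$. Along the observed path $X_t^2/t\to0$, by the moment bounds and the Borel--Cantelli lemma. By the ergodic theorem $\zeta_0$ then tends to a constant $\zeta_*>0$.

Let $B^*$ be the process \eqref{back} for the true trend and the same $A_t$. The proofs of \eqref{lin} and \eqref{kap} apply to this trend without change. Let $\pi_*$ and $F_*$ describe its invariant law, so that $\pi_*'/\pi_*=2S_*$. Then
$$
\rd B_t=\rd B^*_t-\big[S_*(X_t)+\zeta_*X_t+\eta_t\big]\rd t,\qquad\int_1^T|\eta_t|\,\rd t=o_P(T).
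$$
Take $\phi\in C_c^\infty(0,1)$. The integral $\int_0^1\phi(\kappa_t)\,\bd B_t$ is $O_P(1)$. Indeed, its null conditional second moment given ${\cal G}_1$ is bounded, and the density of the true conditional law with respect to the null one does not depend on $T$. Therefore
$$
T^{-1/2}w_T[\phi]\longrightarrow\int\phi(F_*(x))\,\big(S_*(x)+\zeta_*x\big)\,\pi_*(x)\,\rd x .
$$
The limit is nonzero for some $\phi$, and $w_T[\phi]^2\le\|\phi'\|^2\Delta_T$. \qed

\subsection{Score-Function Process}

Let $d=1$ and let ${\cal A}$ and ${\cal R}$ hold. Put ${\rm I}={\rm I}(\vartheta)=\langle h,h\rangle$ and $\hat\vartheta_T=U_T/J_T$. We replace $\hat\vartheta_T$ by a fixed point of $\Theta$ if it falls outside $\Theta$. The score-function process of \cite{Kut14} and its change of time are
$$
\hat U_T(x)=\frac{\int_0^Th(X_t)\1_{\{X_t<x\}}\big[\rd Y_t-\hat\vartheta_Th(X_t)\,\rd t\big]}{\sqrt{T\,{\rm I}(\hat\vartheta_T)}},\qquad\tau(x)=\frac1{\rm I}\int_{-\infty}^xh^2\pi\,\rd y .
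$$
The unnormalized invariant density is log-linear in $\vartheta$, and $\Theta$ is open. So $\pi$, ${\rm I}$, $\tau$ and the functions $e_f$ are continuous in $\vartheta$, with locally uniform bounds. The ergodic theorem gives
\begin{equation}\label{sc}
\hat U_T(x)=\frac1{\sqrt T}\int_0^Tg_x(X_t)\,\rd W_t+o_P(1),\qquad g_x=\frac{h}{\sqrt{\rm I}}\big(\1_{(-\infty,x)}-\tau(x)\big).
\end{equation}

Now $k$ is 1 or 2. If $k=2$, then ${\cal E}$ is spanned by $h$ and $e_{h^2}$, and one direction has to be recovered from $Z_T$. Let $e_\perp$ be the normalized component of $-e_{h^2}$ orthogonal to $h$.

The idea is that $U$, run in the time $J$, is a Wiener process with drift $\vartheta$, observed until the stopping time $J_T$. We replace this stopping rule by killing at a Markov rate, chosen to leave the law of $(U_T,J_T)$ unchanged. This is in the spirit of Gy\"ongy's mimicking \cite{Gyo}. The total rate accumulated before killing is then exponential, whatever $\vartheta$ is.

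Take $A=(U,J)$ and put
$$
\lambda(u,s)=\frac{\int q(T,x,u,s)\,\rd x}{\int_0^T\!\int h(x)^2q(t,x,u,s)\,\rd x\,\rd t},\qquad\Lambda_s=\int_0^s\lambda(\gamma_v,v)\,\rd v,
$$
where $0/0=0$ and $\gamma$ denotes a continuous path. Given $(U_T,J_T)=(u,s)$, take the law of the Brownian bridge $\gamma$ from $0$ to $u$ on $[0,s]$. Weight it by $e^{-\Lambda_s}$ and normalize. Draw $E$ from the resulting law of $\Lambda_s$, and set $\xi_T=\Phi^{-1}(1-e^{-E})$, where $\Phi$ is the standard normal distribution function. None of this involves $\vartheta$.

\begin{lemma}\label{L3}
Let $d=1$, $k=2$, and let ${\cal A}$ and ${\cal R}$ hold. Then $\xi_T\sim{\cal N}(0,1)$ for all $\vartheta\in\Theta$ and $T>0$. As $T\to\infty$,
$$
\xi_T=\frac1{\sqrt T}\int_0^Te_\perp(X_t)\,\rd W_t+o_P(1).
$$
\end{lemma}
{\bf Proof.} {\it The exact law.} Write $U_t=\gamma_{J_t}$. Then $\gamma_s-\vartheta s$ is a Wiener process in a filtration for which $J_T$ is a stopping time. Let $\mu$ and $\mu_0$ be the numerator and denominator of $\lambda$ with $p_\vartheta$ in place of $q$. We still have $\lambda=\mu/\mu_0$.

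The function $\mu$ is the density of $(U_T,J_T)$. By the substitution $s=J_t$, the function $\mu_0$ is the density of $\Pb_\vartheta(\gamma_s\in\rd u,\,s<J_T)\,\rd s$. Since $p_\vartheta$ is continuous and the zeros of $h$ are isolated, $\mu=0$ wherever $\mu_0=0$. Put
$$
f_s=\frac{\mu(\gamma_s,s)}{\varphi_s(\gamma_s-\vartheta s)},\qquad G_s=\frac{\mu_0(\gamma_s,s)}{\varphi_s(\gamma_s-\vartheta s)} .
$$
Then $\Ex_\vartheta\int_0^\infty f_s\,\rd s=1$. The strong Markov property at $J_T$ gives, for almost all $s$,
\begin{equation}\label{vol}
1-G_s=\Ex_\vartheta\Big[\int_0^sf_v\,\rd v\,\Big|\,\gamma_s\Big].
\end{equation}

For $\varepsilon>0$ let $\lambda^\varepsilon_v=f_v/(G_v+\varepsilon)$ and $\Lambda^\varepsilon_s=\int_0^s\lambda_v^\varepsilon\,\rd v<\infty$. We have
$$
(1+\varepsilon)(1-e^{-\Lambda^\varepsilon_s})=\int_0^se^{\Lambda^\varepsilon_v-\Lambda^\varepsilon_s}\big[f_v+\lambda^\varepsilon_v(1-G_v)\big]\rd v .
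$$
Take the conditional expectation given $\gamma_s$. By \eqref{vol} and the Markov property, $1-G_v$ may be replaced by $\int_0^vf$. The integrand is then the derivative in $v$ of $e^{\Lambda^\varepsilon_v-\Lambda^\varepsilon_s}\int_0^vf$. So the conditional expectation equals $1-G_s$. Letting $\varepsilon\downarrow0$, we obtain
$$
\Ex_\vartheta[e^{-\Lambda_s}|\gamma_s]=G_s .
$$

Consider the measure $\tilde\Pb=\lambda(\gamma_s,s)e^{-\Lambda_s}\,\rd s\,\Pb_\vartheta(\rd\gamma)$. Under it, $(\gamma_s,s)$ has density $\lambda\mu_0=\mu$. Hence $\tilde\Pb$ is a probability, and $(\gamma_s,s,\Lambda_s)$ has the law of $(U_T,J_T,E)$. For each path, $\int_0^\infty\lambda e^{-\Lambda_s}\,\rd s\le1$, so equality holds a.s. Thus the $\gamma$-marginal of $\tilde\Pb$ is $\Pb_\vartheta$, and a change of variables shows that $\Lambda_s$ is standard exponential under $\tilde\Pb$. This proves the first claim.

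{\it A local limit theorem.} Use the coordinates
$$
v=\frac{u-\vartheta s}{\sqrt{T{\rm I}}},\qquad y=\frac{s-T{\rm I}}{\sqrt T}.
$$
By \eqref{av}, in these coordinates $(U_T,J_T)$ is $T^{-1/2}\int_0^T(h/\sqrt{\rm I},-e_{h^2})\,\rd W_t+o_P(1)$. So it converges to a nondegenerate Gaussian law, with density $\varphi_1(v)\,\theta(y|v)$, say. We show by splitting \cite{Num} that the convergence holds in total variation.

Cut the path into i.i.d.\ cycles: start at $x_0$, run for unit time, then wait for the next visit to $x_0$. The cycles have finite mean length, since under ${\cal R}$ the mean hitting time of $x_0$ grows polynomially in the starting point. By Lemma \ref{L1}, the density of $(X_1,A_1)$ is bounded below on some box. So we can mark each cycle with a fixed positive probability, with the following effect. In a marked cycle, the increment of $A$ over the first unit of time is uniform on a rectangle. It is independent of the state at the end of that unit, and hence of the later part of the cycle.

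For small $c_0>0$, the first $\lfloor c_0T\rfloor$ marked cycles end before $T$ with probability tending to one. This event is independent of their uniform variables. On it, $A_T$ is the sum of these variables and of a term independent of them. Apply the local limit theorem for uniform summands. The standardized $A_T$ is then within $o(1)$, in total variation, of the sum of a fixed nondegenerate Gaussian vector and an independent tight vector. The densities of such sums are relatively compact in $L^1$. So weak convergence implies convergence in total variation.

{\it The limit of $\xi_T$.} Put $s(y)=T{\rm I}+y\sqrt T$, and let $V(y)$ be the coordinate $v$ of the point $(\gamma_{s(y)},s(y))$. The variable $V(y)$ is centered Gaussian with variance tending to one. Also $V(y)-V(0)\to0$ in probability, uniformly on bounded sets. The local limit theorem now gives, with $f_s=0$ for $s\le0$,
$$
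\Ex_\vartheta\int\big|\sqrt T f_{s(y)}-\theta(y|V(0))\big|\,\rd y\longrightarrow0 .
$$
This follows first on bounded sets, and then on $\RR$ because both terms have total mass one. Let $\Psi(y|v)=\int_y^\infty\theta(y'|v)\,\rd y'$. By \eqref{vol}, $G_{s(y)}-\Psi(y|V(0))\to0$ in $L^1(\Pb_\vartheta\otimes\rd y)$ on bounded sets. Therefore, uniformly in $y$,
$$
\Lambda_{s(y)}\ge\Lambda^\varepsilon_{s(y)}=\ln\frac{1+\varepsilon}{\Psi(y|V(0))+\varepsilon}+o_P(1).
$$
Evaluate this at the random $y$ of the measure $\tilde\Pb$, which is tight. As $\varepsilon$ is arbitrary, $e^{-E}\le\Psi(y|v)+o_P(1)$, where $(v,y)$ are the coordinates of $(U_T,J_T)$. Both $e^{-E}$ and $\Psi(y|v)$ lie in $[0,1]$, and their means tend to $1/2$. So their difference tends to zero in probability. It remains to note that $\Phi^{-1}(1-\Psi(y|v))$ is the standardized residual of the regression of $y$ on $v$, which is $T^{-1/2}\int_0^Te_\perp\,\rd W_t+o_P(1)$. \qed

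\begin{theorem}\label{T4}
Let $d=1$ and let ${\cal A}$ and ${\cal R}$ hold. There is a process $b_T$, computed from the observations and, when $k=2$, from the randomized statistic of Lemma \ref{L3}, with the following properties.
\begin{enumerate}
\item[(a)] For all $\vartheta\in\Theta$ and $T>0$ it is a standard Brownian bridge.
\item[(b)] For every $x$, $b_T(\tau(x))-\hat U_T(x)\to0$ in probability, both under $\Pb_\vartheta$ and under the alternatives \eqref{alt}.
\end{enumerate}
\end{theorem}
{\bf Proof.} We use a learning interval, as in \cite{Kut14}. Let $\nu=\min(\sqrt T,T/2)$ and $\bar\vartheta=\hat\vartheta_\nu$, which is consistent. Compute the process $w$ of Proposition \ref{P1} and the variable $\xi$ of Lemma \ref{L3} from the observations on $[\nu,T]$, with starting point $X_\nu$. (The density $q$ is measurable in the starting point, being a limit of mollified laws.) Given the path up to time $\nu$, the pair $(w,\xi)$ consists of a Wiener process and an independent ${\cal N}(0,1)$ variable. So it is independent of $\bar\vartheta$. Define
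\begin{equation}\label{bT}
b_T(\tau(x))=w\big[(g_x-\langle g_x,e_\perp\rangle e_\perp)\circ F^{-1}\big]+\langle g_x,e_\perp\rangle\,\xi,
\end{equation}
where $\tau$, $g_x$, $e_\perp$, $F$ and the scalar product are all taken at $\bar\vartheta$. If $k=1$, put $e_\perp=0$.

The function $\tau$ is an increasing bijection of $\RR$ onto $(0,1)$. Given $\bar\vartheta$, the process \eqref{bT} is centered Gaussian with covariance
$$
\langle g_x,g_{x'}\rangle=\min(\tau(x),\tau(x'))-\tau(x)\tau(x').
$$
Its continuous version satisfies (a).

The function in square brackets in \eqref{bT} is continuous in the parameter as an element of $L^2[0,1]$, because it converges a.e.\ and its norm converges. So, by independence and (a), we may replace $\bar\vartheta$ by $\vartheta$ on both sides at a cost $o_P(1)$. Since $g_x\perp h$, the function $g_x-\langle g_x,e_\perp\rangle e_\perp$ is orthogonal to ${\cal E}$. By \eqref{exp} and Lemma \ref{L3}, the right side of \eqref{bT} is $T^{-1/2}\int_\nu^Tg_x\,\rd W_t+o_P(1)$, conditionally on any fixed value of $X_\nu$. The law of $X_\nu$ converges to $\pi$ in total variation, so the same holds unconditionally. Comparing with \eqref{sc}, we obtain (b) under $\Pb_\vartheta$. Contiguity extends it to \eqref{alt}. \qed

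Thus $\int_0^1b_T(\tau)^2\rd\tau$ has the limiting Cram\'er--von Mises law for every finite $T$. Under each alternative \eqref{alt}, $b_T$ has the same limit as the time-changed score-function process.

\section{Other tests and models}

\subsection{A sequential test}

The process $B$ is nonanticipative and does not depend on $T$, so it can be monitored indefinitely. Reject ${\mathscr H}_0$ as soon as
$$
|B_t|^2\ge(1+t)\big[m\ln(1+t)+2\ln(1/\alpha)\big].
$$
Under ${\cal A}$, the probability of ever rejecting is exactly $\alpha$ for every $\vartheta$. This is the argument of Robbins and Siegmund \cite{RS}. By Theorem \ref{T1}, the process $(1+t)^{-m/2}\exp\{|B_t|^2/(2+2t)\}$ is a continuous positive martingale in the filtration of $B$. It starts at one and tends to zero, so it reaches $1/\alpha$ with probability $\alpha$.

\subsection{Nonlinear parametrization}

Let the trend $S(\vartheta,t,x)$ be differentiable in $\vartheta$, with derivative $\dot S$. Suppose that for each $\vartheta'\in\Theta$ the tangent family $S(\vartheta',\cdot)+\dot S(\vartheta',\cdot)v$, $v\in\RR^d$, satisfies ${\cal A}$ from every initial time and point. Let $\bar\vartheta$ be an estimator with countably many values in $\Theta$, computed from the observations on $[0,\nu]$. Form $B$ and $w$ from the observations on $[\nu,T]$, using the tangent family at $\bar\vartheta$. Put
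$$
R_t=\int_\nu^t\big|\sigma^{-1}\big[S(\vartheta,\cdot)-S(\bar\vartheta,\cdot)-\dot S(\bar\vartheta,\cdot)(\vartheta-\bar\vartheta)\big]\big|^2(s,X_s)\,\rd s .
$$

\begin{proposition}\label{P3}
Under these assumptions, for every $\delta>0$, the total variation distance from the law of $B$, or of $w$, to the Wiener measure is at most $\Pb_\vartheta(R_T>\delta)+\sqrt\delta/2$.
\end{proposition}
{\bf Proof.} Let $\Pb'$ follow the true trend until $\nu$, and afterwards the tangent trend with $v=\vartheta-\bar\vartheta$. Under $\Pb'$, both $B$ and $w$ are Wiener processes. Let $\Pb''$ make the same switch at the first time when $R_t$ exceeds $\delta$. Its distance from $\Pb_\vartheta$ is at most $\Pb_\vartheta(R_T>\delta)$. Its relative entropy with respect to $\Pb'$ is at most $\delta/2$. Pinsker's inequality completes the proof. \qed

For instance, suppose that $\Theta$ is convex and $\sigma^{-1}\ddot S$ is bounded. Then the test is ADF as soon as $T^{1/4}(\bar\vartheta-\vartheta)\to0$ in probability, with no assumption on the behaviour of the information.

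\subsection{A family for which exactness has a price}

Theorem \ref{T4} cannot be extended to all $C^\infty$ families. The obstruction is of the analytic kind studied by Linnik \cite{Lin}. Let $\sigma=1$ and
$$
S(x)=-x+c_1h_1(x)+c_2h_2(x),
$$
with bounded, analytic and linearly independent $h_1,h_2$. Let the hypothesis be the curve $c_1=\vartheta$, $c_2=e^{-1/\vartheta}\1_{\{\vartheta>0\}}$. Since $J_T$ is bounded, the power of any test is an entire function $\alpha+P(c_1,c_2)$.

Suppose that $P$ vanishes on the curve but not identically. Write $P=c_2^jP_1$ with $P_1(\cdot,0)\not\equiv0$. Then $P_1(\vartheta,e^{-1/\vartheta})=0$ for $\vartheta>0$. So $P_1(\cdot,0)$ vanishes to infinite order at the origin, a contradiction. Hence a test which rejects with probability exactly $\alpha$ on this curve does so for all $(c_1,c_2)$. It cannot match the score-function test, which at $\vartheta<0$ has local power in the direction $h_2$.

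\end{document}
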